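# Almost Separating Hyperplanes of Convex Sets in Gauss Space

Claude

*Autonomous unpublished manuscript*

We prove a sharp, dimension-free stability version of the separation theorem for the standard Gaussian measure $\gamma$. For any convex sets $K_1$ and $K_2$ in $\mathbb R^n$, the infimum over all hyperplanes of the measure left on the wrong sides is at most $\sqrt{\gamma(K_1\cap K_2)}$. No smaller function of $\gamma(K_1\cap K_2)$ works in all dimensions. A second estimate takes into account the part of the space covered by neither set. It implies that if a set and its complement are both $\varepsilon$-close to convex sets in Gaussian measure, then the set is $C\varepsilon$-close to a halfspace, where $C$ is an absolute constant. We also give inner and outer bounds for the union of all almost separating hyperplanes, and analogous separation theorems on the sphere.

*Keywords:* Separation, hyperplane, convex, stability, Gaussian measure, correlation inequality, penumbra.

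*2020 Mathematics Subject Classification:* 52A20, 52A40, 60E15.

## 1. Introduction

The separation theorem, which goes back to Minkowski, says that convex sets in $\mathbb R^n$ with disjoint relative interiors lie on opposite sides of a hyperplane (see [15, Section 11]). Soltan [17] described all such hyperplanes. He also showed that the union of the properly separating ones is the complement of two penumbras.

Once the interiors of the sets meet, however slightly, this family becomes empty. We ask whether a small overlap still guarantees a hyperplane which separates most of one set from most of the other, with bounds independent of $n$.

We measure sets by the standard Gaussian measure $\gamma$. A unit vector $u$ and a scalar $t$ determine a hyperplane and two closed halfspaces,
$$H=\{x: x\cdot u=t\},\qquad V_1=\{x:x\cdot u\le t\},\qquad V_2=\{x:x\cdot u\ge t\}. \tag{1}$$
Given convex sets $K_1$ and $K_2$, we call $\gamma(K_1\setminus V_1)$ and $\gamma(K_2\setminus V_2)$ the *errors* of $H$. The *separation defect* $s$, the *overlap* $a$, and the *gap* $d$ of the pair are
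$$s=\inf_{u,t}\big(\gamma(K_1\setminus V_1)+\gamma(K_2\setminus V_2)\big),\qquad a=\gamma(K_1\cap K_2),\qquad d=1-\gamma(K_1\cup K_2). \tag{2}$$

Bounding $s$ in terms of $a$ means showing that convex sets which are hard to separate have a large intersection. The closest known result deals with one particular obstruction to separation.

**Proposition 1.1.** *If convex sets $K_1$ and $K_2$ of positive measure in $\mathbb R^n$ have the same Gaussian barycenter, then $\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2)$.* □

For origin-symmetric sets this is the Gaussian correlation inequality of Royen [16]; another proof is due to Milman [10]. The general case was asked for by Szarek and Werner [18] and proved by Nakamura and Tsuji [13]. Refinements appear in [1, 5, 11].

Our results need no assumption on symmetry, position, or size. The first one states that all pairs of convex sets satisfy
$$a\le s\le\sqrt a. \tag{3}$$
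For every value of $a$, the upper bound is the best one valid in all dimensions. We know of no earlier dimension-free estimate of $s$ that tends to zero with $a$.

The second result is the inequality
$$s\le C\big(a+\sqrt{ad}\,\big), \tag{4}$$
valid for all pairs of convex sets with an absolute constant $C$. It shows that the characterization of halfspaces as convex sets with convex complements is stable in Gaussian measure, at a linear rate and uniformly in $n$. Dimension-free stability of two other characterizations of halfspaces, by isoperimetry and by noise stability, is studied in [6, 12].

Section 3 gives a short proof, by the maximum principle, of the form of Proposition 1.1 that we need. We then prove (3), together with a version for several sets (Section 4), and the inequality (4) (Section 5). Section 6 treats the union of almost separating hyperplanes and separation on the sphere.

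## 2. Preliminaries

We write $o$ for the origin and $\|x\|$ for the Euclidean norm. The boundary of a convex set has measure zero, so convex sets may be replaced with their closures whenever only measures are concerned. The *barycenter* of a bounded function $f\ge0$ with $\int f\,d\gamma>0$ is $\int xf\,d\gamma/\int f\,d\gamma$. The barycenter of a set $A$ is that of its indicator $1_A$.

The following facts on log-concavity will be used.

**(P1)** Marginals of log-concave functions are log-concave [14]. In particular, if $A$ is convex and $\gamma(A)>0$, then $x\cdot u$ has a log-concave density under $\gamma$ conditioned on $A$.

**(P2)** A random variable with a log-concave density lies on each side of its mean with probability at least $1/e$ (see [9, Lemma 5.4]).

**(P3)** If $X\ge0$ has a log-concave density and mean $\eta$, then $\operatorname{Var}X\le\eta^2$. Furthermore, the mean of $X$ conditioned on any event of probability $p>0$ is at most $\eta(1+\log(1/p))$.

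Property (P3) is the usual comparison with the exponential law (see [2]). Indeed, the log-concave function $\mathbb P(X>t)$ crosses $e^{-t/\eta}$ at most once, from above, and both have the same integral over $[0,\infty)$. Hence $\mathbb E(X-t)_+\le\eta e^{-t/\eta}$ for $t\ge0$. Integration in $t$ gives the first claim, and the choice $t=\eta\log(1/p)$ gives the second.

For disjoint nonempty compact convex sets $Z_1$ and $Z_2$, the union of their two penumbras is
$$\Pi(Z_1,Z_2)=\{(1-\lambda)z_1+\lambda z_2:\ z_1\in Z_1,\ z_2\in Z_2,\ \lambda\le0\text{ or }\lambda\ge1\}.$$

**(P4)** Every point outside $\Pi(Z_1,Z_2)$ lies in a hyperplane separating $Z_1$ and $Z_2$ (see [17, Theorem 5.5]). A hyperplane strongly separating these sets obviously misses $\Pi(Z_1,Z_2)$.

Let $K$ be convex and $0<\alpha\le\gamma(K)$. We define the *$\alpha$-core* of $K$ by
$$Z_\alpha(K)=\Big\{\frac1\alpha\int xf\,d\gamma:\ 0\le f\le1_K,\ \int f\,d\gamma=\alpha\Big\}.$$
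Cores are the zonoid trimmed regions of Koshevoy and Mosler [8], and the weighted Ulam floating bodies of Huang, Slomka, and Werner [7]. Their discrete analogues, the reduced convex hulls, are used to separate overlapping data sets [3].

For a unit vector $u$ and $0<r<\gamma(K)$, let $q_K(u,r)$ be the unique scalar $q$ with $\gamma(K\cap\{x\cdot u>q\})=r$. The *cap* of $K$ of measure $r$ in direction $u$ is $K\cap\{x\cdot u\ge q_K(u,r)\}$. The cap of measure $\gamma(K)$ is $K$ itself.

**(P5)** $Z_\alpha(K)$ is a nonempty compact convex subset of $\operatorname{cl}K$. The function $x\cdot u$ attains its maximum on $Z_\alpha(K)$ only at the barycenter of the cap of measure $\alpha$ in direction $u$, and this maximum equals
$$\frac1\alpha\int_0^\alpha q_K(u,r)\,dr.$$
Consequently, $Z_\alpha(K)$ is continuous in $\alpha$ with respect to the Hausdorff metric.

Here compactness follows from weak compactness of the admissible functions $f$ in $L^2(\gamma)$. If $\alpha<\gamma(K)$ and $A$ is the cap, then $(x\cdot u-q_K(u,\alpha))(1_A-f)\ge0$. Integrating this inequality gives the assertion on the maximum (compare [7, Proposition 2.1]).

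## 3. A correlation inequality

Let $\mu$ be a nondegenerate Gaussian measure on $\mathbb R^n$ with mean $z$. For a measurable function $f\ge0$, put
$$\kappa_\mu(f)=\inf_{v\in\mathbb R^n}\int f(x)\,e^{v\cdot(x-z)}\,d\mu(x),\qquad \kappa_\mu(A)=\kappa_\mu(1_A).$$

The next theorem is an exponentially tilted form of the inequality of Nakamura and Tsuji [13]. Closely related forms appear in [1, 5], and we do not claim the statement as new. We have not seen the proof below elsewhere. Its equation (6) is a finite-dimensional case of Wetterich's flow equation [19], and the trace inequality in it is a case of Rotfel'd's inequality.

**Theorem 3.1.** *For a nondegenerate Gaussian measure $\mu$ and convex sets $K_1,\dots,K_m$ in $\mathbb R^n$, one has*
$$\kappa_\mu(K_1\cap\dots\cap K_m)\ge\kappa_\mu(K_1)\cdots\kappa_\mu(K_m).$$

**Proof.** By induction and an affine change of variables, we may assume that $m=2$ and $\mu=\gamma$. We may also assume that both sets are nonempty and closed.

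Let $\varphi$ be a convex $L$-Lipschitz function on $\mathbb R^n$. For $t>0$, define
$$U(t,x)=-\log\int e^{-\varphi(x+\sqrt t\,y)}\,d\gamma(y),\qquad G_\varphi(t,x)=\sup_v\Big(U(t,x+tv)-\frac t2\|v\|^2\Big). \tag{5}$$
A translation of the variable $y$ shows that $G_\varphi(1,o)=-\log\kappa_\gamma(e^{-\varphi})$.

The function $U$ is smooth and $L$-Lipschitz in $x$. It is convex in $x$ by (P1), and the heat equation gives
$$\partial_tU=\tfrac12\Delta U-\tfrac12\|\nabla U\|^2.$$
Moreover,
$$|U-\varphi|\le\log\int e^{L\sqrt t\,\|y\|}\,d\gamma(y)\qquad\text{and}\qquad U\le G_\varphi\le U+\tfrac12tL^2.$$
Hence $G_\varphi-\varphi$ is bounded on $(0,1]\times\mathbb R^n$ and tends to zero uniformly as $t\to0$.

As a function of $x$, the difference $\|x\|^2/(2t)-U$ is the logarithm of the Laplace transform of a positive density. Therefore the Hessian of $U$ satisfies $0\le U''<I/t$. It follows that the supremum in (5) is attained at a unique point $v=v(t,x)$, determined by
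$$v=\nabla U(t,x+tv).$$
This point depends smoothly on $(t,x)$ by the implicit function theorem. With the derivatives of $U$ evaluated at $(t,x+tv)$, we obtain
$$\nabla G_\varphi=v,\qquad G_\varphi''=U''(I+tG_\varphi''),\qquad \partial_tG_\varphi=\partial_tU+\tfrac12\|v\|^2=\tfrac12\operatorname{tr}U''.$$
Thus $G_\varphi''=(I-tU'')^{-1}U''\ge0$, and
$$\partial_tG_\varphi=\tfrac12F_t(G_\varphi''),\qquad\text{where}\quad F_t(A)=\operatorname{tr}A(I+tA)^{-1}. \tag{6}$$

On positive semidefinite matrices, $F_t(A)=(n-\operatorname{tr}(I+tA)^{-1})/t$ is increasing and does not exceed $\operatorname{tr}A$. It is also subadditive:
$$F_t(A+B)=\operatorname{tr}A(I+tA+tB)^{-1}+\operatorname{tr}B(I+tA+tB)^{-1}\le F_t(A)+F_t(B).$$

Now let $\varphi$ and $\psi$ be convex and Lipschitz. For $\varepsilon>0$, put
$$W=G_{\varphi+\psi}-G_\varphi-G_\psi-\varepsilon\big(\|x\|^2+(n+1)t\big).$$
Suppose that $W$ takes a positive value on $(0,1]\times\mathbb R^n$. By the uniform estimates above, $W$ then attains its maximum on this set. At a maximum point,
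$$\partial_tW\ge0\qquad\text{and}\qquad G_{\varphi+\psi}''\le G_\varphi''+G_\psi''+2\varepsilon I.$$
The second inequality, (6), and the properties of $F_t$ give $\partial_tW\le\varepsilon n-\varepsilon(n+1)<0$, a contradiction. So $W\le0$. Evaluating at $(1,o)$ and letting $\varepsilon\to0$, we conclude that
$$\kappa_\gamma(e^{-\varphi-\psi})\ge\kappa_\gamma(e^{-\varphi})\,\kappa_\gamma(e^{-\psi}).$$

Finally, take $\varphi=k\operatorname{dist}(\cdot,K_1)$ and $\psi=k\operatorname{dist}(\cdot,K_2)$. Since $e^{-\varphi}\ge1_{K_1}$ and $e^{-\psi}\ge1_{K_2}$, every $v$ satisfies
$$\int e^{-\varphi-\psi}e^{v\cdot x}\,d\gamma\ge\kappa_\gamma(K_1)\kappa_\gamma(K_2).$$
Dominated convergence, as $k\to\infty$, completes the proof. □

We will apply Theorem 3.1 to Gaussian measures compressed in one direction. Given a point $z$, a unit vector $u$, and $0<\eta\le1$, let $\mu$ be the Gaussian measure with mean $z$ and covariance $I+(\eta^2-1)u\otimes u$. Put
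$$T(x)=(x-z)\cdot u,\qquad R=\eta^{-1}e^{\|z\|^2/2}\ge1.$$
Then
$$\frac{d\mu}{d\gamma}(x)=R\exp\Big(z\cdot(x-z)-\tfrac12(\eta^{-2}-1)T(x)^2\Big). \tag{7}$$

**Lemma 3.2.** *For this measure $\mu$ and a measurable set $A\subset\mathbb R^n$, the following assertions hold.*

(1) $\kappa_\mu(A)\le R\,\gamma(A)$.

(2) *Let $0\le f\le1_A$ have integral $\alpha>0$ and barycenter $z$, and let $\sigma^2=\alpha^{-1}\int T^2f\,d\gamma$. Then*
$$\kappa_\mu(A)\ge R\alpha\exp\big(-\tfrac12(\eta^{-2}-1)\sigma^2\big).$$

(3) $\kappa_\mu(A)\ge2\mu(A)-1$.

**Proof.** (1) Choose $v=-z$ and use (7).

(2) Replace $1_A$ with $f$, use (7), and apply Jensen's inequality to the probability measure $\alpha^{-1}f\,d\gamma$. The terms of the exponent that are linear in $x-z$ have mean zero.

(3) The set $A'=A\cap(2z-A)$ is symmetric about $z$, and $\mu(A')\ge2\mu(A)-1$. The $\mu$-integral of $e^{v\cdot(x-z)}$ over $A'$ equals that of $\cosh(v\cdot(x-z))$, and so is at least $\mu(A')$. □

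## 4. Convex sets with small overlap

The first lemma relates errors to cores. It is a form of [7, Theorem 1.1].

**Lemma 4.1.** *For a convex set $K$, a closed halfspace $V$, and $0<\alpha\le\gamma(K)$, the following assertions hold.*

(1) *If $Z_\alpha(K)\subset V$, then $\gamma(K\setminus V)\le\alpha$.*

(2) *If $\gamma(K\setminus V)\le\alpha$ and $3\alpha\le\gamma(K)$, then $Z_{3\alpha}(K)\subset\operatorname{int}V$.*

**Proof.** (1) Otherwise a multiple of $1_{K\setminus V}$ is admissible in the definition of $Z_\alpha(K)$, and its barycenter is outside $V$.

(2) Write $V=\{x\cdot u\le t\}$, and let $z$ be the barycenter of the cap of measure $3\alpha$ in direction $u$. By (P1) and (P2),
$$\gamma(K\cap\{x\cdot u>z\cdot u\})\ge3\alpha/e>\alpha.$$
Hence $z\cdot u<t$, and (P5) applies. □

**Lemma 4.2.** *Let $K_1,\dots,K_m$ be convex sets and $0<\alpha_i\le\gamma(K_i)$. If the cores $Z_{\alpha_i}(K_i)$ have a common point, then*
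$$\gamma(K_1\cap\dots\cap K_m)\ge\alpha_1\cdots\alpha_m.$$

**Proof.** Let $z$ be a common point and take $\eta=1$. Theorem 3.1 and Lemma 3.2 give
$$R\,\gamma(K_1\cap\dots\cap K_m)\ge R^m\alpha_1\cdots\alpha_m,$$
and $R\ge1$. □

**Lemma 4.3.** *If convex sets $K_1$ and $K_2$ have separation defect $s>0$, then $s\le\gamma(K_i)$ for $i=1,2$, and $Z_s(K_1)\cap Z_s(K_2)\ne\varnothing$.*

**Proof.** Letting $t\to\pm\infty$ in (2), we get $s\le\gamma(K_i)$. Suppose that the two cores are disjoint. Being compact and convex, they are strongly separated. By (P5), some unit vector $u$ satisfies
$$\int_0^s\big(q_{K_1}(u,r)+q_{K_2}(-u,s-r)\big)\,dr<0.$$
So there are scalars $r\in(0,s)$ and $t$ with
$$q_{K_1}(u,r)<t<-q_{K_2}(-u,s-r).$$
The errors of the hyperplane (1) are then smaller than $r$ and $s-r$, respectively. This contradicts the definition of $s$. □

**Theorem 4.4.** *In every dimension $n$, the following assertions hold.*

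(1) *Any convex sets $K_1$ and $K_2$ in $\mathbb R^n$ satisfy $a\le s\le\sqrt a$.*

(2) *Let $K_1,\dots,K_m$, $m\ge2$, be convex sets in $\mathbb R^n$, and let positive scalars $\alpha_i$ satisfy*
$$\alpha_1\cdots\alpha_m>\gamma(K_1\cap\dots\cap K_m).$$
*Then there are closed halfspaces $V_1,\dots,V_m$ with empty intersection such that $\gamma(K_i\setminus V_i)\le\alpha_i$ for all $i$. In particular, for $m=2$ there is a hyperplane whose errors are at most $\alpha_1$ and $\alpha_2$.*

**Proof.** (1) The inclusion $K_1\cap K_2\subset(K_1\setminus V_1)\cup(K_2\setminus V_2)\cup H$ gives $a\le s$. If $s>0$, then Lemmas 4.3 and 4.2 give $a\ge s^2$.

(2) Suppose first that $\alpha_j>\gamma(K_j)$ for some $j$. For all $i\ne j$, let $V_i$ be one and the same halfspace of measure sufficiently close to $1$. Let $V_j$ be any closed halfspace disjoint from it.

Otherwise the cores $Z_i=Z_{\alpha_i}(K_i)$ are defined, and by Lemma 4.2 they have no common point. Strongly separate $Z_1\times\dots\times Z_m$ from the diagonal of $(\mathbb R^n)^m$. This gives vectors $v_i$ such that
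$$\sum v_i=o\qquad\text{and}\qquad\sum t_i<0,\qquad\text{where } t_i=\max_{x\in Z_i}x\cdot v_i.$$
Put $V_i=\{x\cdot v_i\le t_i\}$ if $v_i\ne o$. If $v_i=o$, let $V_i$ be any closed halfspace containing $Z_i$. These halfspaces have empty intersection, and Lemma 4.1 bounds $\gamma(K_i\setminus V_i)$. For $m=2$, the boundary of $V_1$ is the required hyperplane. □

The lower bound in (3) is attained when $K_1\subset K_2$. The next example shows that the upper bound cannot be improved uniformly in $n$.

**Example 4.5.** Fix $0<p<1$, and let $B\subset\mathbb R^k$ be the ball of Gaussian measure $p$ centered at $o$. The sets $K_1=B\times\mathbb R^k$ and $K_2=\mathbb R^k\times B$ have overlap $a=p^2$.

The $k$ events $\{x_j\le t\}$ in $\mathbb R^k$ are independent, and all have the same covariance with $B$. Applying the Cauchy–Schwarz inequality to the sum of their indicators, we see that this covariance is at most $1/(4\sqrt k)$ in absolute value. By rotation invariance and Fubini's theorem, every halfspace $V\subset\mathbb R^{2k}$ satisfies
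$$|\gamma(K_i\cap V)-p\,\gamma(V)|\le\frac1{4\sqrt k},\qquad i=1,2.$$
Hence $s\ge\sqrt a-1/(2\sqrt k)$.

**Remark 4.6.** Theorem 4.4 contains Royen's inequality. Let $K_1$ and $K_2$ be symmetric about $o$. If $\gamma(K_i\setminus V_i)<\gamma(K_i)/2$, then $o\in V_i$. Assertion (2) therefore gives $4\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2)$. Passing to Cartesian powers of the sets removes the factor $4$. □

No dimension-free statement of this kind holds for all log-concave measures.

**Example 4.7.** Replace $\gamma$ with the normalized volume of the unit ball in $\mathbb R^k\times\mathbb R^k$. For $x=(x',x'')$, put
$$K_1=\{\|x'\|^2\le\tfrac12-k^{-1/2}\},\qquad K_2=\{\|x''\|^2\le\tfrac12-k^{-1/2}\}.$$
The overlap is at most $(1-2k^{-1/2})^k$, which tends to zero.

The variable $\|x'\|^2$ has the beta distribution with parameters $k/2$ and $k/2+1$. So the measures of both sets tend to the standard normal probability $p_0$ of $(-\infty,-2]$. Both $\|x'\|^2$ and $\|x''\|^2$ tend to $1/2$ in probability. Conditioned on these two norms, $\sqrt{2k}\,x\cdot u$ is asymptotically standard normal, uniformly in the unit vector $u$. Consequently, the separation defect tends to $p_0>0$.

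## 5. Almost complementary convex sets

In Example 4.5 with small $p$, most of the space is covered by neither set. We now show that the defect can greatly exceed the overlap only if the gap does too. A small gap confines suitable caps to a thin slab, and we compress the Gaussian measure to the width of that slab.

**Theorem 5.1.** *There is an absolute constant $C$ such that any convex sets $K_1$ and $K_2$ in $\mathbb R^n$ satisfy*
$$s\le C\big(a+\sqrt{ad}\,\big).$$

**Proof.** Assume that $s>0$ and $\gamma(K_1)\le\gamma(K_2)$, and put $D=d+s$. It suffices to prove that
$$a\ge c\,s^2/D \tag{8}$$
for an absolute constant $c>0$, because (8) implies $s\le a/c+\sqrt{ad/c}$. Since $D\ge s$, an estimate $a\ge cs$ also suffices.

If $d\ge1/3$, then (8) follows from Theorem 4.4. So let $d<1/3$, whence $\gamma(K_2)>1/3$.

(i) *Two caps with a common barycenter.* Put $\alpha=s/2$. Let $\beta\le\gamma(K_2)$ be the largest scalar for which $Z_\beta(K_2)$ meets $Z_\alpha(K_1)$. By (P5), Lemma 4.3, and the inclusion $Z_s(K_1)\subset Z_\alpha(K_1)$, it exists and $\beta\ge s$. If $\beta\ge1/6$, then Lemma 4.2 gives $a\ge s/12$. So assume that $\beta<1/6$.

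For $b$ slightly larger than $\beta$, the cores $Z_\alpha(K_1)$ and $Z_b(K_2)$ are disjoint and hence separated. Letting $b\to\beta$, we find a unit vector $u$ such that
$$\max_{x\in Z_\beta(K_2)}x\cdot u\le\min_{x\in Z_\alpha(K_1)}x\cdot u.$$
Let $z$ be a common point of these two cores. Write $z=\tau u+w$ with $w\cdot u=0$, and put $T(x)=x\cdot u-\tau$. By (P5), $z$ is the barycenter of both caps
$$A_1=K_1\cap\{T\le\eta_1\},\qquad A_2=K_2\cap\{T\ge-\eta_2\},$$
where $\eta_1,\eta_2>0$ are determined by $\gamma(A_1)=\alpha$ and $\gamma(A_2)=\beta$. By (P1) and (P3), the variance of $T$ under $\gamma$ conditioned on $A_i$ is at most $\eta_i^2$.

(ii) *The widths of the caps.* The cap of $K_1$ of measure $s$ in direction $-u$ consists of $A_1$ and a set of the same measure on which $T\ge\eta_1$. Hence $T\ge\eta_1/2$ on $Z_s(K_1)$.

The cap of $K_2$ of measure $s$ in direction $u$ lies in $A_2$. Applying (P3) to $T+\eta_2$ on $A_2$, we get $T\le\eta_2\log(\beta/s)$ on $Z_s(K_2)$.

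These two cores meet by Lemma 4.3. Therefore $h=\max\{\eta_1,\eta_2\}$ satisfies
$$h\le\eta_2\big(1+2\log(\beta/s)\big). \tag{9}$$

A point of $\{T\le\eta_1\}\setminus K_2$ either belongs to $A_1$ or is covered by neither set. Thus
$$\gamma(\{T\le\eta_1\}\setminus K_2)\le D. \tag{10}$$
In particular, the slab $\{-\eta_2\le T\le0\}$ has measure at most $D+\beta$.

Since $\gamma(K_2\setminus A_2)>1/6>\gamma(\{x\cdot u\le-1\})$, we have $\tau-\eta_2>-1$. So the standard normal density is at least $(2\pi e)^{-1/2}e^{-\tau^2/2}$ on $[\tau-\eta_2,\tau]$, and
$$\eta_2\,e^{-\tau^2/2}\le5(D+\beta). \tag{11}$$

(iii) *The first compression.* Apply Theorem 3.1 and Lemma 3.2 with $\eta=h/\sqrt{1+h^2}$ and $f=1_{A_i}$. Then $\eta^{-2}-1=h^{-2}$, and we obtain $Ra\ge R^2\alpha\beta/e$. Since $R\ge h^{-1}e^{(\tau^2+\|w\|^2)/2}$, the inequality (11) gives
$$a\ge\frac s{28}\cdot\frac{\eta_2}{h}\cdot\frac\beta{D+\beta}\cdot e^{\|w\|^2/2}. \tag{12}$$

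Let $M\ge3$ be an absolute constant, to be chosen in step (iv).

If $\beta\le D$, then (9) gives $h/\eta_2\le2\beta/s$, and (12) gives $a\ge s^2/(112D)$.

If $D<\beta\le MD^2/s$, then (9) gives
$$h/\eta_2\le1+2\log M+4\log(D/s)\le(4+2\log M)\,D/s,$$
and (8) again follows from (12).

It remains to consider $\beta>MD^2/s$. Put $N=\beta/D$. Then $N>M$ and $\beta/s\le N^2$, so $h\le5\eta_2\log N$ by (9). If $\eta_1\le\eta_2$ or $e^{\|w\|^2/2}\ge\log N$, then (12) gives $a\ge s/280$. We may therefore assume that
$$\eta_2<\eta_1\le5\eta_2\log N\qquad\text{and}\qquad e^{\|w\|^2/2}<\log N. \tag{13}$$

(iv) *The second compression.* We will find a compressed measure with mean $z$ for which $K_2$ has measure at least $3/4$. The absolute constants $C_0,C_1,C_2\ge1$ below do not depend on $M$.

By (P2), applied to $T$ on $A_2$, and the standard Gaussian tail estimate for $\tau>-1$,
$$\beta\le e\,\gamma(\{T\ge0\})\le C_0\,\frac{e^{-\tau^2/2}}{1+|\tau|}.$$
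Together with (11) and $D<\beta$, this gives
$$\eta_2(1+|\tau|)\le C_1. \tag{14}$$
Using (P2) on the other side of the mean, we get
$$\beta\le e\,\gamma(\{-\eta_2\le T\le0\})\le e\,\eta_2\,e^{-\tau^2/2+\eta_2|\tau|}\le C_2\,\eta_2\,e^{-\tau^2/2}. \tag{15}$$

Put $\delta=1/(20C_1)$, and now take $\eta=\min\{1,\delta\eta_1\}$. By (13) and (14),
$$\delta\eta_2\le\eta,\qquad 2\eta\le\eta_1,\qquad 2\eta|\tau|\le\tfrac12\log N. \tag{16}$$
Let $\mu$ be the measure (7) for this $\eta$, and let $\mu_0$ be its translate with mean $\tau u$.

Consider the set $E=\{|T|\le2\eta\}\setminus K_2$. By (10) and (16), $\gamma(E)\le D=\beta/N$. Formula (7), applied to $\mu_0$, together with (15) and (16), yields
$$\mu_0(E)\le\eta^{-1}e^{\tau^2/2+2\eta|\tau|}\,\frac\beta N\le\frac{C_2}{\delta}\,N^{-1/2}.$$
The density $d\mu/d\mu_0=\exp(w\cdot x-\|w\|^2/2)$ has norm $e^{\|w\|^2/2}$ in $L^2(\mu_0)$. Hence the Cauchy–Schwarz inequality and (13) give
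$$\mu(E)\le(C_2/\delta)^{1/2}N^{-1/4}\log N.$$
Choose $M$ so that the right-hand side is at most $1/5$ for all $N>M$. Since $\mu(\{|T|>2\eta\})<1/20$, we obtain $\mu(K_2)\ge3/4$.

Assertion (3) of Lemma 3.2 now gives $\kappa_\mu(K_2)\ge1/2$. Because $(\eta^{-2}-1)\eta_1^2\le\delta^{-2}$, assertion (2) with $f=1_{A_1}$ gives $\kappa_\mu(K_1)\ge R\alpha e^{-1/(2\delta^2)}$. Finally, assertion (1) and Theorem 3.1 imply
$$a\ge R^{-1}\kappa_\mu(K_1)\kappa_\mu(K_2)\ge\tfrac14e^{-1/(2\delta^2)}\,s.$$
This proves (8) in the remaining case. □

We have not tried to optimize $C$. Example 4.5, with $p\to0$, shows that the term $\sqrt{ad}$ cannot be replaced with $a^\theta d^{1-\theta}$ for any $\theta\in(1/2,1]$.

For a measurable set $X\subset\mathbb R^n$, let $\rho_{\rm conv}(X)$ and $\rho_{\rm half}(X)$ denote the infima of $\gamma(X\triangle Y)$ over all convex sets $Y$ and over all halfspaces $Y$, respectively.

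**Corollary 5.2.** *There is an absolute constant $C'$ such that every measurable set $X\subset\mathbb R^n$ satisfies*
$$\tfrac12\big(\rho_{\rm conv}(X)+\rho_{\rm conv}(\mathbb R^n\setminus X)\big)\le\rho_{\rm half}(X)\le C'\big(\rho_{\rm conv}(X)+\rho_{\rm conv}(\mathbb R^n\setminus X)\big).$$

**Proof.** The first inequality holds because a halfspace and its complement are convex. For the second, let $K_1$ and $K_2$ be convex, and put
$$\varepsilon=\gamma(X\triangle K_1)+\gamma((\mathbb R^n\setminus X)\triangle K_2).$$
Then $a+d\le\varepsilon$. For any hyperplane (1), the measure $\gamma(K_1\triangle V_1)$ is at most $d$ plus the sum of the errors. Hence $\rho_{\rm half}(X)\le\varepsilon+d+s$, and Theorem 5.1 bounds this by $C'\varepsilon$. □

**Remark 5.3.** The inequalities (3) and (4) also hold for convex Borel sets in $\mathbb R^{\mathbb N}$ with the product Gaussian measure, where the hyperplanes depend on finitely many coordinates.

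Indeed, let $f_n(x_1,\dots,x_n)$ be the measure of the corresponding section of such a set $K$. It is log-concave, because the product measure is log-concave [4]. So the cylinders $\{f_n>1/2\}$ are convex, and they tend to $K$ in measure by martingale convergence. The quantities $a$, $d$, and $s$ are continuous under this approximation. □

## 6. Hyperplanes through given points

We say that a hyperplane *$(\alpha_1,\alpha_2)$-separates* $K_1$ and $K_2$ if it can be written in the form (1) with errors at most $\alpha_1$ and $\alpha_2$. Denote the union of all such hyperplanes by $S_{\alpha_1,\alpha_2}(K_1,K_2)$. Up to a factor of $3$ in the errors, the description in [17] carries over to this family, with cores in place of the sets.

**Theorem 6.1.** *Let $K_1$ and $K_2$ be convex sets in $\mathbb R^n$, and let $0<\alpha_i\le\gamma(K_i)$ satisfy $\alpha_1\alpha_2>\gamma(K_1\cap K_2)$. The following assertions hold.*

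(1) *The cores $Z_{\alpha_1}(K_1)$ and $Z_{\alpha_2}(K_2)$ are disjoint, and every hyperplane separating them $(\alpha_1,\alpha_2)$-separates $K_1$ and $K_2$. Consequently,*
$$\mathbb R^n\setminus\Pi\big(Z_{\alpha_1}(K_1),Z_{\alpha_2}(K_2)\big)\subset S_{\alpha_1,\alpha_2}(K_1,K_2).$$

(2) *If also $3\alpha_i\le\gamma(K_i)$ for $i=1,2$, then every hyperplane which $(\alpha_1,\alpha_2)$-separates $K_1$ and $K_2$ strongly separates $Z_{3\alpha_1}(K_1)$ and $Z_{3\alpha_2}(K_2)$. Consequently,*
$$S_{\alpha_1,\alpha_2}(K_1,K_2)\subset\mathbb R^n\setminus\Pi\big(Z_{3\alpha_1}(K_1),Z_{3\alpha_2}(K_2)\big).$$

**Proof.** The cores are disjoint by Lemma 4.2. The claims on hyperplanes follow from Lemma 4.1 and the compactness of cores. Both inclusions then follow from (P4). □

The Gaussian measure of a cone with apex $o$ equals the normalized surface measure of its intersection with the unit sphere. So the last theorem is a statement on the separation of spherically convex sets by great spheres.

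**Theorem 6.2.** *For convex cones $K_1$ and $K_2$ with apex $o$, both distinct from $\mathbb R^n$, the following assertions hold.*

(1) *If $\alpha_1,\alpha_2>0$ and $\alpha_1\alpha_2>a$, then some hyperplane through $o$ $(\alpha_1,\alpha_2)$-separates $K_1$ and $K_2$.*

(2) *Some hyperplane through $o$ determines halfspaces $V_1$ and $V_2$ such that*
$$\gamma(K_i\triangle V_i)\le C''(a+d),\qquad i=1,2,$$
*where $C''$ is an absolute constant.*

**Proof.** We may assume that the cones are closed. Each of them lies in a closed halfspace whose boundary contains $o$.

(1) If $\alpha_1>\gamma(K_1)$, take for $V_2$ such a halfspace containing $K_2$. The case $\alpha_2>\gamma(K_2)$ is symmetric.

Otherwise put $Z_i=Z_{\alpha_i}(K_i)$. By Theorem 6.1, it suffices to show that $o\notin\Pi(Z_1,Z_2)$. The barycenter of a function supported in a halfspace lies in the interior of that halfspace, so $o\notin Z_1\cup Z_2$.

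Suppose that $o\in\Pi(Z_1,Z_2)$. After interchanging the indices if necessary, there are $y\in Z_1$ and $\lambda>1$ such that $z=\lambda y\in Z_2$. Since $y\in K_1$ and $K_1$ is a convex cone, $K_1-y\subset K_1-z$.

Let $\mu$ be the translate of $\gamma$ with mean $z$, and let $R=e^{\|z\|^2/2}$. Lemma 3.2, used with $\eta=1$ at the points $y$ and $z$, gives
$$\kappa_\mu(K_1)=\kappa_\gamma(K_1-z)\ge\kappa_\gamma(K_1-y)\ge\alpha_1,\qquad \kappa_\mu(K_2)\ge R\alpha_2.$$
By Theorem 3.1 and Lemma 3.2,
$$Ra\ge\kappa_\mu(K_1\cap K_2)\ge R\alpha_1\alpha_2,$$
contrary to the hypothesis.

(2) Consider a hyperplane (1) with errors $\varepsilon_1$ and $\varepsilon_2$, and suppose that $t\ge0$; the other case is symmetric. Since $\gamma(K_1)\le1/2$, we have $\gamma(V_1)\le1/2+\varepsilon_2+d$. So the slab $\{0\le x\cdot u\le t\}$ has measure at most $\varepsilon_2+d$. The parallel hyperplane through $o$ therefore has total error at most $2(\varepsilon_1+\varepsilon_2)+d$.

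By compactness of the unit sphere, some hyperplane through $o$ has total error at most $2s+d$. Its halfspaces satisfy $\gamma(K_i\triangle V_i)\le2s+2d$, and Theorem 5.1 completes the proof. □

## References

[1] B. Ammari: *Sharp Gaussian Brunn–Minkowski inequalities*, arXiv:2611.22749 (2026).

[2] R. E. Barlow, F. Proschan: *Mathematical Theory of Reliability*, Wiley, New York (1965).

[3] K. P. Bennett, E. J. Bredensteiner: *Duality and geometry in SVM classifiers*, in: *Proc. 17th Int. Conf. on Machine Learning*, Morgan Kaufmann, San Francisco (2000) 57–64.

[4] C. Borell: *Convex measures on locally convex spaces*, Ark. Mat. 12 (1974) 239–252.

[5] *Convex-order minorants and Gaussian correlation inequalities*, preprint, arXiv:2612.29273 (2026).

[6] R. Eldan: *A two-sided estimate for the Gaussian noise stability deficit*, Invent. Math. 201 (2015) 561–624.

[7] H. Huang, B. A. Slomka, E. M. Werner: *Ulam floating bodies*, J. London Math. Soc. 100 (2019) 425–446.

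[8] G. Koshevoy, K. Mosler: *Zonoid trimming for multivariate distributions*, Ann. Statist. 25 (1997) 1998–2017.

[9] L. Lovász, S. Vempala: *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms 30 (2007) 307–358.

[10] E. Milman: *Gaussian correlation via inverse Brascamp–Lieb*, arXiv:2501.11018 (2025).

[11] E. Milman, S. Nakamura, H. Tsuji: *The Gaussian conjugate Rogers–Shephard inequality*, arXiv:2602.07981 (2026).

[12] E. Mossel, J. Neeman: *Robust dimension free isoperimetry in Gaussian space*, Ann. Probab. 43 (2015) 971–991.

[13] S. Nakamura, H. Tsuji: *The Gaussian correlation inequality for centered convex sets and the case of equality*, arXiv:2504.04337 (2025).

[14] A. Prékopa: *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[15] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

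[16] T. Royen: *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions*, Far East J. Theor. Stat. 48 (2014) 139–145.

[17] V. Soltan: *Separating hyperplanes of convex sets*, J. Convex Analysis 28 (2021) 1015–1032.

[18] S. J. Szarek, E. Werner: *A nonsymmetric correlation inequality for Gaussian measure*, J. Multivariate Anal. 68 (1999) 193–211.

[19] C. Wetterich: *Exact evolution equation for the effective potential*, Phys. Lett. B 301 (1993) 90–94.
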